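# Minimax estimation of average survival in stratified Cox models with many small strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stratifying a Cox model by transplant center removes center effects from the hazard ratios, but survival probabilities still depend on every center's baseline hazard. We ask how large the centers must be for the survival probability of a given patient profile, averaged over centers, to be estimated accurately. With $K$ centers of $n$ patients, the averaged Breslow estimator has a bias of order at least $1/n$. We propose an estimator that interpolates over the subset sums of the risk scores within each center. For continuous risk scores and complete follow-up, we find the exact exponent of the minimax risk and show that this estimator attains it. In particular, the error $K^{-1/2+o(1)}$ is attainable if and only if $n\ge\{1-o(1)\}(2\log K/\log\log K)^{1/2}$. The exponent is retained when sufficiently sparse high-dimensional coefficients are estimated by the lasso. For fixed $n$, the irreducible error is positive but doubly exponentially small in $n$. With unknown center-specific censoring, the required center size rises to the order of $\log K$.

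**Keywords:** Absolute risk; diverging number of covariates; incidental parameters; minimax lower bound; polynomial interpolation.

## 1 Introduction

A candidate for kidney transplantation wants to know the chance that the graft will still function after a given number of years. Registries collect the relevant data from many centers, which differ both in their patients and in their outcomes. Xia, Nan and Li (2022) analyzed such data with a Cox model stratified by center and developed de-biased lasso inference for its coefficients. They also suggested obtaining survival probabilities from the stratum-specific Breslow estimators. Their theory keeps the number of centers fixed, whereas their three analyses involve 43 to 107 centers with median sizes between 27 and 32.

No baseline hazard can be estimated precisely from a center of that size. One may still hope to estimate the survival probability *averaged over centers*, which is the natural national prognosis for a patient profile. Averaging reduces variance but leaves bias, and the baseline hazards are arbitrary functions that may be associated with each center's case mix. This raises our question: given $K$ centers, how many patients per center does this average require?

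Small strata suffice for the regression coefficients (Holt and Prentice, 1974; Ridder and Tunalı, 1999). Methods that go beyond the coefficients have restricted the baselines, through a common shape (Horowitz and Lee, 2004) or a frailty model (Dahlqwist, Pawitan and Sjölander, 2019).

The closest work concerns average effects in panel models. Chernozhukov et al. (2013) gave conditions under which identified sets shrink exponentially in the panel length. Davezies, D'Haultfœuille and Laage (2021) obtained exponential bounds for the fixed effects logit model, together with an estimator based on polynomial approximation and intervals that allow for its bias. We borrow both of these ideas. Beyhum et al. (2026) obtained exponentially small bias in more general panels by approximate operator inversion. An exponential bias bound calls for strata of size of order $\log K$. To our knowledge, the minimax risk of average survival in the stratified Cox model has not been studied.

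We show that much smaller strata can suffice, and we identify the threshold with its constant. A center of $n$ patients yields unbiased estimates of its survival probability at $2^n$ different risk scores, one for each subset of patients. The target can then be reached by interpolation. Table 1 summarizes the results. The lower bounds in its last two rows apply to all estimators.

**Table 1.** Center size needed for the error $K^{-1/2+o(1)}$.

| Setting | Estimator | Center size |
|---|---|---|
| Either setting below | Averaged Breslow | at least $K^{1/2-o(1)}$ |
| Unknown center-specific censoring | Averaged product-limit | of order $\log K$ |
| Complete follow-up, continuous scores | Subset interpolation | $\{1+o(1)\}(2\log K/\log\log K)^{1/2}$ |

Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their scope. The regularity conditions are in Appendix A and all proofs are in the Supplement.

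## 2 Average survival for stratified Cox models via subset interpolation

Center $k$ has a covariate distribution $F_k$ on $\mathbb R^p$ and a baseline hazard $\lambda_{0k}$. The pairs $(F_k,\lambda_{0k})$, $k=1,\ldots,K$, are independent draws from an unknown law $\Pi$. Given its pair, a center has $n$ independent patients with covariates $X_{ki}\sim F_k$ and survival times $T_{ki}$ with hazard
$$\lambda_{0k}(t)\,w_{ki},\qquad w_{ki}=\exp(X_{ki}^T\beta^0).$$
We call $w_{ki}$ the risk score. We observe $X_{ki}$, $Y_{ki}=\min(T_{ki},C_{ki})$ and $\delta_{ki}=1(T_{ki}\le C_{ki})$. Follow-up is *complete* if every censoring time $C_{ki}$ equals the prediction horizon $\tau$.

Let $\xi_k=\int_0^\tau\lambda_{0k}(t)\,dt$. For a profile $x_0$ with score $w_0=\exp(x_0^T\beta^0)$, the target is
$$\psi=E\exp(-w_0\xi_k).$$
All scores lie in a known interval $[a,b]$, and $\xi_k\in[L_0,L_1]$.

### 2.1 Estimation method

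Suppose for now that the scores are known and that follow-up is complete. Fix a center and suppress its index. For $A\subseteq\{1,\ldots,n\}$, put $w_A=\sum_{i\in A}w_i$, and let $U_A$ indicate that all patients in $A$ survive to $\tau$. Given the center and its covariates,
$$E\,U_A=\exp(-w_A\xi).$$
Thus the subset $A$ acts as a single patient with score $w_A$.

Choose, using only the scores, a family $\mathcal A$ of $D$ subsets with distinct sums. Lagrange interpolation at $w_0$ gives
$$\widehat\psi_k=\sum_{A\in\mathcal A}\omega_AU_A,\qquad \omega_A=\prod_{A'\in\mathcal A\setminus\{A\}}\frac{w_0-w_{A'}}{w_A-w_{A'}}.\tag{2.1}$$
The $D$th derivative of $z\mapsto e^{-z\xi}$ is bounded by $L_1^D$ on $[0,\infty)$. The interpolation remainder formula therefore bounds the conditional bias of $\widehat\psi_k$ for $e^{-w_0\xi}$ by
$$\rho_k=\frac{L_1^D}{D!}\prod_{A\in\mathcal A}|w_0-w_A|.\tag{2.2}$$
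Write $\Omega_k=\sum_{A\in\mathcal A}|\omega_A|$. For the empty family, $\widehat\psi_k=\Omega_k=0$ and $\rho_k=1$. Our estimator is $\widehat\psi=K^{-1}\sum_k\widehat\psi_k$.

### 2.2 Selection of subsets and tuning parameters

More subsets reduce the bias, but nearly equal sums inflate the weights. The family must therefore adapt to each center. Call a set of patients *$\eta$-separated* if the sums over any two of its distinct subsets differ by at least $\eta$. Define
$$\kappa=n\left(\frac{\log\log K}{\log K}\right)^{1/2},\qquad
\theta(\kappa)=\begin{cases}\dfrac{\kappa\sqrt{8\kappa^2+16}-3\kappa^2}{4},&\kappa\le\sqrt2,\\[6pt] 1/2,&\kappa>\sqrt2.\end{cases}\tag{2.3}$$
The function $\theta$ is continuous, and $\theta(\kappa)<1/2$ for $\kappa<\sqrt2$.

**Algorithm 1** (any remaining choices are made in a fixed order).

**Step 1.** Retain at most $\lfloor(2\log K/\log\log K)^{1/2}\rfloor$ patients per center, and let $n$ and $\kappa$ refer to those retained. Set
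$$H=\theta(\kappa)\log K,\qquad B=\tfrac12\log\log K,\qquad Q=\lceil H/(nB)\rceil.$$
Let $m$ be the least positive integer with $2^m\ge Q(2mb/a+1)$.

**Step 2.** In each center, find the least integer $S\ge0$ for which some set $J$ of $m$ patients is $e^{-S}$-separated. If there is no such $S<H/n$, use the empty family. Otherwise set $q=\lceil(H-nS)/(nB)\rceil$.

**Step 3.** Choose $q$ subsets $J_1,\ldots,J_q$ of $J$ whose sums lie in an interval of length $a/2$. They exist by the pigeonhole principle.

**Step 4.** Let $A_l$ consist of the first $l$ patients outside $J$. Apply (2.1) with
$$\mathcal A=\{A_l\cup J_j:\ 0\le l\le n-m,\ 1\le j\le q\}.$$

When $\beta^0$ is unknown, split the centers into two halves. On each half, with $N$ retained patients, compute the stratified lasso
$$\widehat\beta\in\arg\min_\beta\{\ell(\beta)+\lambda\|\beta\|_1\},\qquad
\ell(\beta)=-\frac1N\sum_{k,i}\delta_{ki}\Big[X_{ki}^T\beta-\log\sum_{j:\,Y_{kj}\ge Y_{ki}}e^{X_{kj}^T\beta}\Big].$$
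Here $\lambda=8M\{\log(pK)/N\}^{1/2}$, where $M$ bounds the covariates. Run Algorithm 1 on the other half with the fitted scores, including that of $x_0$, truncated to $[a,b]$. Denote the average over all centers by $\widehat\psi_{\rm lasso}$.

## 3 Minimax rates and valid inference

Define the minimax risk
$$R_{K,n}=\inf_{\widetilde\psi}\ \sup_\Pi\ \{E(\widetilde\psi-\psi)^2\}^{1/2},$$
where $\Pi$ ranges over the laws permitted by the stated assumptions. The estimators in the infimum may use $\beta^0$ and the reference law $F_0$ of Appendix A. Our estimators never use $F_0$. The letters $c$ and $C$ denote positive constants that depend only on the constants in the assumptions and may change between occurrences.

**Theorem 3.1.** *Under Assumptions A.1–A.4, if $K\to\infty$ and $n/\log\log K\to\infty$, then*
$$R_{K,n}=K^{-\{1+o(1)\}\theta(\kappa)},$$
*and Algorithm 1 attains this rate. Moreover, for an arbitrary sequence $n=n(K)$, we have $R_{K,n}=K^{-1/2+o(1)}$ if and only if $\liminf\kappa\ge\sqrt2$.*

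For example, $\theta(1/4)\approx0.21$, $\theta(1/2)\approx0.34$ and $\theta(1)\approx0.47$. The exponent does not depend on the profile, the score density or any constant in the assumptions.

The exponent is determined by rare centers whose patients have nearly equal scores. In a fraction of roughly $e^{-ns}$ of the centers, the scores lie within $e^{-s}$ of each other, so the subset sums form $n+1$ tight clusters. Using $q$ sums per cluster leaves a bias of roughly $q^{-nq}$ and requires weights of roughly $e^{sq}$. Balancing these at every scale $s$ gives (2.3).

**Corollary 3.2.** *Under Assumptions A.1–A.4 with known scores, the interval*
$$\widehat\psi\ \pm\ \bigg[\frac1K\sum_k\rho_k+\Big\{\frac{\log(4/\alpha)}2\Big\}^{1/2}\Big\{\frac1K\Big(\sum_k\Omega_k^2\Big)^{1/2}+\frac1{\sqrt K}\Big\}\bigg]$$
*covers $\psi$ with probability at least $1-\alpha$ in finite samples, for any choice of families based on the scores. With Algorithm 1 and $n/\log\log K\to\infty$, its expected length is at most $K^{-\{1-o(1)\}\theta(\kappa)}$.*

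The next result allows $p$ to exceed the total sample size. Let $s_0$ be the number of nonzero entries of $\beta^0$, and take $p\ge2$.

**Theorem 3.3.** *Under Assumptions A.1–A.5, if $n/\log\log K\to\infty$ and $s_0\sqrt{\log p}\le K^{1/3}$, then, uniformly over the model,*
$$\widehat\psi_{\rm lasso}-\psi=O_P\Big(s_0\sqrt{\log p}\ K^{-\{1-o(1)\}\theta(\kappa)}\Big).$$

Hence the minimax exponent is retained whenever $\log(s_0\log p)=o\{\theta(\kappa)\log K\}$. This holds, for example, if $p$ is polynomial in $K$ and $s_0\le\exp(\sqrt{\log K})$.

We next hold the center size fixed.

**Theorem 3.4.** *Fix $n$, $\beta^0$ and $F_0$. Under Assumptions A.1–A.4, $R_{\infty,n}=\lim_{K\to\infty}R_{K,n}$ is positive and*
$$\big|\log R_{\infty,n}+n2^n\log2\big|\le C\,2^n\log(n+1).$$

Uniformly consistent estimation is thus impossible, although the irreducible error is very small. For $[a,b]=[1/2,2]$ and $w_0=L_1=1$, applying (2.2) to all subsets bounds $R_{\infty,n}$ by $0.13$, $3.4\times10^{-3}$ and $1.6\times10^{-7}$ for $n=2,3,4$. These are limits in $K$, and the weights that achieve them can be very large.

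Finally, we show that neither complete follow-up nor continuity of the scores can simply be dropped. Put $W_k(t)=\sum_iw_{ki}1(Y_{ki}\ge t)$. The averaged Breslow and product-limit estimators are
$$\widehat\psi_{\rm B}=\frac1K\sum_k\prod_{i:\,\delta_{ki}=1}e^{-w_0/W_k(Y_{ki})},\qquad
\widehat\psi_{\rm PL}=\frac1K\sum_k\prod_{i:\,\delta_{ki}=1}\Big\{1-\frac{w_0}{W_k(Y_{ki})}\Big\}_+.$$

**Theorem 3.5.** *Suppose that Assumptions A.1 and A.2 hold.*

*(i) Under A.4 or A.4′, the root mean squared error of $\widehat\psi_{\rm PL}$ is at most $C(K^{-1/2}+e^{-cn})$, whereas $E\widehat\psi_{\rm B}-\psi\ge c/n$ for $n\ge C$.*

*(ii) Under A.4′, $R_{K,n}\ge c(K^{-1/2}+e^{-Cn})$.*

*(iii) The bound in (ii) also holds under A.4 if the score has an atom $v$ under $F_0$ and $w_0/v$ is not an integer. The constants then also depend on $w_0$, $v$ and the mass of the atom.*

In cases (ii) and (iii), a center size of order $\log K$ is therefore necessary and sufficient for the error $K^{-1/2+o(1)}$. The bound for $\widehat\psi_{\rm PL}$ adapts the classical martingale argument for the Kaplan–Meier estimator (Andersen et al., 1993).

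## 4 Concluding remarks

Average survival can be recovered at nearly the parametric rate from centers far too small to estimate their own baseline hazards. Under proportional hazards, the joint survival of a group of patients is an observation at a new risk score, and continuous covariates make these scores distinct.

Three points delimit the results. First, Theorem 3.1 determines an exponent. It does not determine the remaining factors, which may matter at the size of an actual registry, and we report no simulations or data analysis. The interval in Corollary 3.2 also does not account for the estimation of $\beta^0$.

Second, the obstacle in Theorem 3.5(ii) is that the censoring law is unknown. If the probabilities of remaining uncensored are known and at least $\pi_0$, one can replace $U_A$ by its inverse probability weighted version. This multiplies the weights by at most $\pi_0^{-n}$ and preserves the upper bound of Theorem 3.1.

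Third, the lower bounds in Theorems 3.1 and 3.4 use highly irregular baseline hazards, which the stratified model allows. A common smoothness bound on the baselines would define a different problem.

## Appendix A. Regularity conditions

The dimension $p$, the vectors $\beta^0$ and $x_0$, and the law $F_0$ may vary with $K$. The constants below do not.

**Assumption A.1.** For a reference law $F_0$ and a constant $\Gamma>1$, every center satisfies $\Gamma^{-1}\le dF_k/dF_0\le\Gamma$. Under $F_0$ the score lies in $[a,b]$, where $0<a<b<\infty$. Also $w_0\in[a,b]$.

**Assumption A.2.** $L_0\le\xi_k\le L_1$, where $0<L_0<L_1<\infty$.

**Assumption A.3.** Under $F_0$, the score has a density bounded by $\bar f$.

**Assumption A.4.** $C_{ki}=\tau$ for all patients.

**Assumption A.4′.** Given the center and $X_{ki}$, the time $C_{ki}\le\tau$ is independent of $T_{ki}$ and equals $\tau$ with probability at least $\pi_0$, where $0<\pi_0<1$. Its conditional law is a third unknown component of the center, drawn under $\Pi$.

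**Assumption A.5.** $\|x_0\|_\infty\le M$. Under $F_0$, $\|X\|_\infty\le M$ and the smallest eigenvalue of $\operatorname{Cov}(X)$ is at least $\epsilon_0>0$.

Assumption A.1 is an overlap condition, and it permits any association between case mix and baseline hazard. Assumption A.3 concerns only the score, so most covariates may be discrete. Assumption A.5 is used only for the lasso.

# Supplement

Lemma S.1 collects facts about the tuning parameters. Lemmas S.2 and S.3 give the upper bounds. Lemmas S.4–S.6 prepare the lower bounds, which use priors with matched moments in the tradition of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). For a signed measure $\nu$, we write $\|\nu\|$ for its total variation norm and $\widehat\nu(z)=\int e^{-z\xi}\nu(d\xi)$.

## S.1 Technical lemmas

In Lemmas S.1–S.3, $K\to\infty$, $n/\log\log K\to\infty$ and $\kappa\le\sqrt2$. We abbreviate $\theta=\theta(\kappa)$.

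**Lemma S.1.** *We have $m=o(n)$, and each of*
$$nQ,\quad nB,\quad nm,\quad mH/n,\quad mQB,\quad nQ|B-\log Q|$$
*is $o(H)$. Moreover,*
$$\max_{s\ge0}\Big\{\frac{2s(H-ns)}{nB}-ns\Big\}=\log K-2H,\tag{S.1}$$
*and the maximum is attained at some $s^*\in[0,H/(2n)]$.*

*Proof.* On $(0,\sqrt2]$, the ratio $\theta/\kappa$ decreases from $1$ to $\sqrt2/4$. Hence
$$H/n\asymp(\log K\log\log K)^{1/2},\qquad Q\asymp(\log K/\log\log K)^{1/2}.$$
It follows that $\log Q\sim B$, $nQB\sim H$ and $m=O(B)=o(n)$. These give the order statements.

Substitute $ns=x\log K$ and use $\kappa^2=2n^2B/\log K$. The expression in (S.1) becomes
$$\kappa^{-2}x(4\theta-\kappa^2-4x)\log K.$$
By (2.3), $4\theta\ge\kappa^2$ and $(4\theta-\kappa^2)^2=16\kappa^2(1-2\theta)$. The maximum is therefore $(1-2\theta)\log K$, attained at $x=(4\theta-\kappa^2)/8\in[0,\theta/2]$. ∎

**Lemma S.2.** *Assume A.1–A.4. Run Algorithm 1 with scores $\widetilde w_0,\widetilde w_{ki}\in[a,b]$ that are fixed functions of the covariates and lie within $\epsilon\le K^{-1/8}$ of the true scores. Uniformly in $\Pi$,*
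$$E\rho_k\le e^{-H+o(H)},\qquad E\Omega_k^2\le Ke^{-2H+o(H)}.\tag{S.2}$$
*The average of $\widehat\psi_k$ over any fixed set of at least $K/3$ centers has root mean squared error at most $(1+\sqrt K\epsilon)e^{-H+o(H)}$.*

*Proof.* We first bound the tail of $S$. Scan the patients in order. Accept a patient if the accepted set remains $\eta$-separated for the true scores, and stop after $m$ acceptances. A rejected score lies within $\eta$ of a difference of two subset sums of the accepted scores. There are at most $3^m$ such differences. Given the center and the earlier patients, a rejection thus has probability at most $2\Gamma\bar f3^m\eta$.

A failed scan follows one of at most $2^n$ patterns, each with at least $n-m$ rejections. Its probability is at most $2^n(C3^m\eta)^{n-m}$. Take $\eta=2e^{-s}$ for an integer $0\le s\le H/n$. For large $K$ we have $m\epsilon\le K^{-1/(2n)}\le e^{-s}$, so a successful scan gives an $e^{-s}$-separated set for the perturbed scores. By Lemma S.1, uniformly over integers $0\le s\le\lceil H/n\rceil$,
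$$P(S\ge s)\le e^{-ns+o(H)}.\tag{S.3}$$

Suppose now that $S<H/n$. Put $r=n-m\ge n/2$, so that $D=(r+1)q$. Write $z_{lj}$ for the perturbed sum over $A_l\cup J_j$. Nodes with the same $l$ are at least $e^{-S}$ apart. For $l\ne l'$,
$$|z_{lj}-z_{l'j'}|\ge a|l-l'|-a/2\ge a|l-l'|/2.$$
Every numerator in (2.1) is at most $nb$ in absolute value, and $l!(r-l)!\ge\{r/(2e)\}^r$. Consequently,
$$\Omega_k\le D\max_l\frac{(nb)^{D-1}e^{S(q-1)}}{\{(a/2)^r\,l!\,(r-l)!\}^q}\le C^{nq}e^{S(q-1)}\le\exp\Big\{\frac{S(H-nS)}{nB}+o(H)\Big\}.$$
Square this bound and sum over the $O(H)$ possible values of $S$. By (S.3) and (S.1), this gives the second inequality in (S.2).

Next, (2.2) gives $\rho_k\le(enbL_1/D)^D\le C^{nq}q^{-(n-m)q}$. For $1\le q\le Q$ we have $q\log q\ge q\log Q-Q$. Lemma S.1 then yields
$$\log\rho_k\le-nqB+o(H)\le-(H-nS)+o(H).$$
By (S.3), each value $S<H/n$ contributes at most $e^{-H+o(H)}$ to $E\rho_k$. So does the event $S\ge H/n$, on which $\rho_k=1$. This proves the first inequality.

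Finally, $z\mapsto e^{-z\xi}$ is $L_1$-Lipschitz on $[0,\infty)$, so
$$|E\widehat\psi_k-\psi|\le E\rho_k+L_1\epsilon(1+nE\Omega_k),\qquad\operatorname{Var}(\widehat\psi_k)\le E\Omega_k^2.$$
The last claim follows from (S.2), the inequality $e^{H}\le\sqrt K$ and the independence of the centers. ∎

**Lemma S.3.** *Assume A.1–A.5 and $s_0\sqrt{\log p}\le K^{1/3}$. With probability tending to one uniformly over the model, the lasso on either half satisfies $\|\widehat\beta-\beta^0\|_1\le Cn^3s_0\lambda$.*

*Proof.* We adapt the cone argument of Huang et al. (2013). Given the past and the time of the next failure in a center, the failing patient is drawn from the risk set with probability proportional to the score. Each coordinate of $N\dot\ell(\beta^0)$ is therefore a sum of $N$ martingale differences bounded by $2M$. Azuma's inequality gives
$$P\{\|\dot\ell(\beta^0)\|_\infty>\lambda/2\}\le2p(pK)^{-2}.$$

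At the first failure in a center, all $n$ patients are at risk. Its contribution to $N\ddot\ell(\beta)$ is $\sum_{i<j}\pi_i\pi_j(X_{ki}-X_{kj})^{\otimes2}$, where $\pi_i\propto e^{X_{ki}^T\beta}$, $\sum_i\pi_i=1$ and $u^{\otimes2}=uu^T$. If $\|\beta-\beta^0\|_1\le1$, then $\pi_i\ge c/n$. Hence
$$\ddot\ell(\beta)\succeq cn^{-3}\widehat G,\qquad\widehat G=\frac nN\sum_k\delta_{k1}(X_{k1}-X_{k2})^{\otimes2}.$$
The smallest eigenvalue of $E\widehat G$ is at least $2\Gamma^{-2}(1-e^{-aL_0})\epsilon_0$. By Hoeffding's inequality, with probability tending to one all entries of $\widehat G-E\widehat G$ are at most $C\{\log(pK)/K\}^{1/2}=o(1/s_0)$ in absolute value.

Work on these events. Let $u=t(\widehat\beta-\beta^0)$ with $t=\min(1,1/\|\widehat\beta-\beta^0\|_1)$, and let $\mathcal S$ be the support of $\beta^0$. By convexity, the penalized loss at $\beta^0+u$ is no larger than at $\beta^0$. Taylor's formula gives
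$$cn^{-3}u^T\widehat Gu\le(\lambda/2)(3\|u_{\mathcal S}\|_1-\|u_{\mathcal S^c}\|_1).$$
Thus $\|u\|_1\le4\sqrt{s_0}\|u\|_2$, which implies $u^T\widehat Gu\ge c\|u\|_1^2/s_0$. It follows that $\|u\|_1\le Cn^3s_0\lambda=o(1)$, and so $t=1$. ∎

In the *rank experiment*, a center is described by $(F,\xi)$. It reports only its covariates and the ordered list of patients who fail by $\tau$ under complete follow-up. The law of this report depends on the baseline only through $\xi$.

**Lemma S.4.** *Under A.1, A.2 and A.4, $R_{K,n}$ is at least the minimax risk in the rank experiment.*

*Proof.* We use Lemma 2.4 in the arXiv version of Gravin, Sun and Tang (2023). It states that, for every $r$ and $\varepsilon>0$, there are an integer $N_*$ and random integers $1\le Z_1<\cdots<Z_r\le N_*$ such that any two subsequences of equal length have laws within $\varepsilon$ in total variation.

Divide $[0,\tau]$ into $N_*$ equal slots. Given a law for $(F,\xi)$, draw $Z$ independently. Let the baseline hazard have mass $\xi/r$, spread uniformly, on each of the slots $Z_1,\ldots,Z_r$, and let it vanish elsewhere. This defines an admissible $\Pi$ with the same $\psi$.

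Generate the patients from independent exponential variables $V_i$ with rates $w_i\xi$. Patient $i$ fails by $\tau$ if $V_i<1$. The failure then occurs in slot $Z_{\lceil rV_i\rceil}$, at a relative position equal to the fractional part of $rV_i$. Given the indices $\lceil rV_i\rceil$, these positions are independent, and each is within $C/r$ of uniform in total variation. Two failures share an index with probability at most $Cn^2/r$. When none do, the indices determine the ordered list.

From a report with $d$ failures, simulate ordered failure times uniformly in slots $Z'_1,\ldots,Z'_d$, where $Z'$ is a fresh copy of $Z$. The simulated and actual data of a center are then within $\varepsilon+Cn^2/r$ in total variation. Any estimator, truncated to $[0,1]$, thus yields one in the rank experiment whose mean squared error is larger by at most $K(\varepsilon+Cn^2/r)$. Let $\varepsilon\to0$ and $r\to\infty$. ∎

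**Lemma S.5.** *(i) If $0<u_0\le1$ and $|\alpha_j|\le1$, there is a signed measure $\mu$ on $[0,u_0]$ with $\int u^j\,d\mu=\alpha_j$ for $0\le j\le n$ and $\|\mu\|\le(4e/u_0)^n$.*

*(ii) If $|g_1|,\ldots,|g_n|\le1$, there is a finitely supported signed measure $\mu$ on the laws $F$ allowed by A.1 such that $\|\mu\|\le C^n$ and $\int\prod_i(dF/dF_0)(x_i)\,d\mu(F)$ is the symmetrization of $\prod_ig_i(x_i)$.*

*Proof.* (i) Use the nodes $iu_0/n$, $0\le i\le n$. Give the $i$th node the mass obtained by applying the functional $u^j\mapsto\alpha_j$ to its Lagrange basis polynomial. The absolute coefficients of that polynomial sum to at most $2^n(n/u_0)^n/\{i!(n-i)!\}$. Summing over $i$ gives the bound.

(ii) First suppose that all $g_i$ equal $g$. Put $\alpha=\int g\,dF_0$ and $u_0=(1-\Gamma^{-1})/2$. The densities $1+u(g-\alpha)$ with $0\le u\le u_0$ satisfy A.1. Part (i) with $\alpha_j=\alpha^{n-j}$ gives
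$$\int\prod_i[1+u\{g(x_i)-\alpha\}]\,d\mu(u)=\prod_ig(x_i).$$
In general, let $g_\varepsilon=n^{-1}\sum_j\varepsilon_jg_j$ with independent uniform signs $\varepsilon_j$. The required symmetrization equals $(n^n/n!)\,E\{\varepsilon_1\cdots\varepsilon_n\prod_ig_\varepsilon(x_i)\}$, and $n^n/n!\le e^n$. ∎

**Lemma S.6.** *Assume A.1, A.2 and A.4. Let*
$$\nu_{\mathbf x}=\sum_r\Big\{\prod_{i=1}^ng_{ri}(x_i)\Big\}\nu_r$$
*be a finite sum, where $|g_{ri}|\le1$ and the $\nu_r$ are signed measures on $[L_0,L_1]$. Suppose that $\nu_{\mathbf x}$ is symmetric in $\mathbf x=(x_1,\ldots,x_n)$ and has total mass zero. With $E_0$ denoting expectation under $F_0^{\otimes n}$, put*
$$V=\sum_r\|\nu_r\|,\qquad\Delta=|E_0\widehat\nu_{\mathbf X}(w_0)|,\qquad\chi^2=E_0\max_A\widehat\nu_{\mathbf X}(w_A)^2.$$
*Then $R_{K,n}\ge C^{-n}\Delta\min\{V^{-1},(\sqrt K\chi)^{-1}\}$.*

*Proof.* By Lemma S.4, we may work in the rank experiment. For a list $\mathbf i=(i_1,\ldots,i_d)$, let $W_j$ be the total score remaining after its first $j$ failures. With $t_0=0$ and $t_{d+1}=\xi$, the list has probability
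$$\begin{aligned}
p_\xi(\mathbf i)&=\prod_{j=1}^dw_{i_j}\int_{0<t_1<\cdots<t_d<\xi}\exp\Big\{-\sum_{j=0}^dW_j(t_{j+1}-t_j)\Big\}\,dt\\
&=\prod_{j=1}^dw_{i_j}\sum_{j=0}^d\frac{e^{-W_j\xi}}{\prod_{l\ne j}(W_l-W_j)}.
\end{aligned}$$
The integral is at least $\xi^de^{-nb\xi}/d!$. Each $W_j$ is a subset sum and $|W_l-W_j|\ge a|l-j|$, so the absolute coefficients in the last sum total at most $(2/a)^d/d!$. Therefore
$$\Big|\int p_\xi(\mathbf i)\,\nu_{\mathbf x}(d\xi)\Big|\le C^n\,p_{L_1}(\mathbf i)\max_A|\widehat\nu_{\mathbf x}(w_A)|.\tag{S.4}$$

Apply Lemma S.5(ii) to the $r$th product to obtain $\mu_r$, and set $\sigma=\sum_r\mu_r\otimes\nu_r$. Then $\|\sigma\|\le C^nV$. By symmetry, $\sigma$ induces the signed measure $F_0^{\otimes n}(d\mathbf x)\nu_{\mathbf x}(d\xi)$ on $(\mathbf x,\xi)$. In particular, $\sigma$ has total mass zero.

Let $\Pi_0$ be the point mass at $(F_0,L_1)$. For $0<t\le1/(2\|\sigma\|)$, the measures
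$$\Pi_\pm=(1-t\|\sigma\|)\Pi_0+t|\sigma|\pm t\sigma$$
are admissible probability laws whose targets differ by $2t\Delta$. Both dominate $\Pi_0/2$. By (S.4), the chi-squared divergence between their one-center data laws is at most $C^{2n}t^2\chi^2$.

Take $t=C^{-n}\min\{V^{-1},(\sqrt K\chi)^{-1}\}$ with $C$ large enough. The Kullback–Leibler divergence for $K$ centers is then at most one. Le Cam's two-point bound gives $R_{K,n}\ge ct\Delta$. ∎

We apply Lemma S.6 to the following measures. Let $z_1,\ldots,z_D\in[0,nb]$ with $D\ge n$, and put $h=(L_1-L_0)/D$. Let $\mathsf u$ be the uniform law on $[0,h]$, and let $\mathsf d$ have atoms $1/h$ at $0$ and $-1/h$ at $h$. Then $\widehat{\mathsf d}(z)=z\,\widehat{\mathsf u}(z)$. Define $\nu[z_1,\ldots,z_D]$ as the convolution of the measures $\mathsf d-z_j\mathsf u$, shifted by $L_0$. It is supported on $[L_0,L_1]$, and for $z\ge0$,
$$\widehat\nu(z)=G(z)\prod_{j=1}^D(z-z_j),\qquad\|\nu\|\le(2/h+nb)^D\le(CD)^D,\tag{S.5}$$
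where $G(z)=e^{-L_0z}\,\widehat{\mathsf u}(z)^D\in[e^{-L_1z},1]$.

## S.2 Proofs of main theorems

In every setting considered,
$$R_{K,n}\ge cK^{-1/2}.\tag{S.6}$$
Indeed, take $F_k=F_0$ and constant baselines, with $\xi_k=L_0$ with probability $1/2\pm cK^{-1/2}$ and $\xi_k=L_1$ otherwise. Le Cam's bound gives (S.6) even if the $\xi_k$ are observed.

**Proof of Theorem 3.1.** The upper bound is Lemma S.2 with $\epsilon=0$. If patients are discarded in Step 1, the retained value of $\kappa$ tends to $\sqrt2$, so its exponent tends to $1/2$.

For the lower bound, (S.6) covers $\kappa>\sqrt2$. Suppose that $\kappa\le\sqrt2$. By A.3, there is $c_0>0$ such that the scores $v$ satisfying $|w_0-jv|\ge c_0$ for all integers $1\le j<2b/a$ have $F_0$-probability at least $1/2$. Any such $v\in[a,b]$ satisfies
$$|w_0-jv|\ge c(j+1)\quad\text{for all integers }j\ge0.\tag{S.7}$$
For $0<\eta\le1$, cover $[a,b]$ by at most $C/\eta$ intervals of length $\eta$. One of them, say $I$, contains such a $v$ and has probability $\pi_I\ge c\eta$.

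Let $q\ge1$ be an integer and $D=(n+1)q$. Let $\nu$ be the measure in (S.5) with roots $0,v,\ldots,nv$, each repeated $q$ times. Apply Lemma S.6 to
$$\nu_{\mathbf x}=1(w_1,\ldots,w_n\in I)\,\nu.$$
By (S.7), $\prod_{j=0}^n|w_0-jv|^q\ge(cn)^D$. If all scores lie in $I$, then $\big|w_A-|A|v\big|\le n\eta$ for every $A$, and all other factors in (S.5) at $z=w_A$ are at most $nb$ in absolute value. Hence
$$\Delta\ge\pi_I^n(cn)^D,\qquad V\le(Cnq)^D,\qquad\chi\le\pi_I^{n/2}\eta^q(Cn)^D.$$
Writing $\eta=e^{-s}$, we obtain
$$-\log R_{K,n}\le CD+\max\Big\{ns+D\log q,\ \ \tfrac12\log K+\tfrac12ns-qs\Big\}.\tag{S.8}$$

Choose $s=s^*$ from Lemma S.1 and $q=\lceil(H-ns^*)/(nB)\rceil\le Q$. Then $D=o(H)$ and
$$D\log q\le nqB+o(H)\le H-ns^*+o(H).$$
So the first entry of the maximum in (S.8) is at most $H+o(H)$. By (S.1), the second is at most $\frac12\log K-\frac12(\log K-2H)=H$. Thus $R_{K,n}\ge e^{-H-o(H)}$, as required.

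In the final assertion, sufficiency follows from the continuity of $\theta$. For necessity, suppose that $\kappa\le\kappa_0$ along a subsequence, where $0<\kappa_0<\sqrt2$. The risk is nonincreasing in $n$, since patients can be discarded. Comparison with the center size $\lceil\kappa_0(\log K/\log\log K)^{1/2}\rceil$ gives $R_{K,n}\ge K^{-\theta(\kappa_0)-o(1)}$ on that subsequence, and $\theta(\kappa_0)<1/2$. ∎

**Proof of Corollary 3.2.** Condition on the centers and covariates. The $\widehat\psi_k$ are independent, have ranges of length at most $\Omega_k$, and have means within $\rho_k$ of $e^{-w_0\xi_k}$. Apply Hoeffding's inequality at level $\alpha/2$ to their sum. Apply it again, unconditionally, to the independent variables $e^{-w_0\xi_k}\in[0,1]$. This proves coverage. The length bound follows from (S.2) and Jensen's inequality. ∎

**Proof of Theorem 3.3.** Condition on one half of the centers, on the event of Lemma S.3. The fitted scores in the other half, and that of $x_0$, are within
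$$\epsilon=Cn^3s_0\{\log(pK)/K\}^{1/2}$$
of the true ones. The retained size satisfies $n\le\log K$. Hence $\epsilon\le K^{-1/8}$ for large $K$, and $\sqrt K\epsilon\le s_0\sqrt{\log p}\,e^{o(H)}$. Lemma S.2 and Markov's inequality give the stated rate for the average over the other half. Exchange the halves and combine the two bounds. ∎

**Proof of Theorem 3.4.** The limit exists because $R_{K,n}$ is nonincreasing in $K$. Put $D=2^n$.

For the upper bound, use all $D$ subsets if the center is $\eta$-separated, and the empty family otherwise. The latter case has probability at most $C3^n\eta$. The weights are bounded for fixed $n$ and $\eta$, so the variance vanishes as $K\to\infty$. Letting $\eta\to0$ afterwards, (2.2) gives
$$R_{\infty,n}\le(nbL_1)^D/D!\le(Cn/D)^D.$$

For the lower bound, put $P(\mathbf x)=\prod_A(w_0-w_A)$ and $\nu_{\mathbf x}=P(\mathbf x)\,\nu[(w_A)_A]$, where $A$ runs over all subsets. This measure is symmetric in $\mathbf x$. Its transform vanishes at every $w_A$, including $w_\emptyset=0$, so its total mass is zero and $\chi=0$.

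Expand the product and the convolution in monomials of $w_1/b,\ldots,w_n/b$. This puts $\nu_{\mathbf x}$ in the form required by Lemma S.6, with
$$V\le(w_0+nb)^D(2/h+nb)^D\le(CnD)^D.$$
For nonempty $A$, the density of $w_A$ is at most $\bar f$, so $E_0\log|w_0-w_A|\ge-2\bar f$. Jensen's inequality gives $\Delta=G(w_0)E_0P(\mathbf X)^2\ge e^{-CD}$. Hence $R_{K,n}\ge(CnD)^{-D}$ for every $K$. The theorem follows because $D\log D=n2^n\log2$. ∎

**Proof of Theorem 3.5.** (i) Condition on a center, and let $S_{\rm B}$ and $S_{\rm PL}$ be its terms in the two averages. Under A.4, take $\pi_0=1$. Each patient is at risk at $\tau$ with probability at least $\pi_0e^{-bL_1}$, and has an observed failure with probability at least $\pi_0(1-e^{-aL_0})$. Outside an event of probability $Ce^{-cn}$, there are thus at least $cn$ patients of each kind.

Let $N(t)$ count the observed failures. Its intensity is $W(t)\lambda_0(t)$. Put $I(t)=1\{W(t)\ge w_0\}$ and
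$$Z(t)=\exp\Big\{w_0\int_0^tI(u)\lambda_0(u)\,du\Big\}\prod_{u\le t}\Big\{1-\frac{w_0I(u)}{W(u)}\,dN(u)\Big\},$$
with $0/0=0$. Then $dZ=-Z_-(w_0I/W)(dN-W\lambda_0\,dt)$, so $Z$ is a bounded martingale with mean one. The variables $e^{-w_0\xi}Z(\tau)$ and $S_{\rm PL}$ lie in $[0,1]$ and coincide when $W(\tau)\ge w_0$. Hence $|ES_{\rm PL}-e^{-w_0\xi}|\le Ce^{-cn}$. The variance of $\widehat\psi_{\rm PL}$ is at most $1/K$, which proves the first claim.

Since $(1-x)_+\le e^{-x-x^2/2}$ for $x\ge0$,
$$S_{\rm PL}\le S_{\rm B}\exp\Big\{-\frac12\sum_{i:\,\delta_i=1}\frac{w_0^2}{W(Y_i)^2}\Big\}.$$
When there are at least $cn$ patients of each kind, $S_{\rm B}\ge c$ and the sum is at least $c/n$. Therefore $E\widehat\psi_{\rm B}-\psi\ge c/n-Ce^{-cn}$, which proves the second claim.

(ii) Take $F=F_0$ and a baseline that vanishes up to $\tau/2$ and is constant afterwards, with integral $\xi$. Censor each patient independently at $\tau/2$ with probability $u$, and at $\tau$ otherwise. The law $P_{u,\xi}$ of the center's data is a polynomial in $u$ of degree at most $n$, and $P_{1,\xi}$ does not depend on $\xi$.

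Lemma S.5(i), with $u_0=1-\pi_0$ and all $\alpha_j=1$, gives a measure $\mu$ on admissible values of $u$ with total mass one, $\|\mu\|\le C^n$ and $\int P_{u,\xi}\,d\mu(u)=P_{1,\xi}$. Let $\sigma$ be the product of $\mu$ and the difference of the point masses at $\xi=L_0$ and $\xi=L_1$. The probability laws $(|\sigma|\pm\sigma)/\|\sigma\|$ generate identical data distributions. Their targets differ by
$$2(e^{-w_0L_0}-e^{-w_0L_1})/\|\sigma\|\ge C^{-n}.$$
Combining this with (S.6) proves (ii).

(iii) The atom $v$ satisfies (S.7). Repeat the lower-bound construction of Theorem 3.1 with $I=\{v\}$ and $q=1$. Now $\pi_I$ is a positive constant and $\chi=0$, so Lemma S.6 gives $R_{K,n}\ge C^{-n}$. Together with (S.6), this completes the proof. ∎
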